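\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times,geometry,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\title{A Short Proof of the DSIC Condition for Two-round Auctions\\ with Fixed Second-round Opponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-round auction uses the opening bids to draw a set of finalists, who may then raise their bids in a truthful second round. Zhong, Yan, Wang, Huang and Zhong characterized when such an auction is dominant strategy incentive compatible (DSIC), in the sense that no deviation pays while the opposing bids of both rounds are held fixed. We give a shorter proof of their theorem. Sufficiency is one chain of inequalities. For necessity, we observe that repeating the same bid in both rounds defines a truthful single-round auction, and one cancellation in Myerson's formula finishes the argument. The proof allows winning probabilities that depend on the sizes of the bids as well as their ranks. We exclude one boundary case, in which every finalist can win and some bidder is ineligible for the draw, and we show that the statement is false there. We also show that holding the second-round opponents fixed is essential.
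\end{abstract}

\section{Introduction}

Sellers often shortlist buyers before they ask for final offers. If the final round is truthful, it is natural to ask which shortlisting rules keep the whole procedure truthful.

Zhong et al.~\cite[Theorem 3.1]{Z} answer this question in the following model. Among $n$ bidders, $\alpha$ finalists are drawn from the $\theta$ highest, and the $\beta$ highest finalists have a chance to win. Deviations are compared with the opposing bids of both rounds held fixed. The auction is then DSIC exactly when the first $\theta-\alpha+\beta$ positions share one selection probability and no later position has a larger one.

We reprove this theorem, in both its general and its discrete form, whenever $\beta<\alpha$ or $n=\theta$. In the remaining case it is false. The two conditions say together that every bid above a certain threshold maximizes the selection probability, and we prove this single statement directly.

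The main saving is in necessity. The original proof treats three kinds of violation separately. For overbidding, it constructs opposing bids tailored to the violation, so that the overbid costs nothing in the second round. We use one fixed profile of opposing bids, in which nobody raises, and we replace that construction by a cancellation in Myerson's formula. This also removes a tacit assumption. A costless overbid requires the winning probability to be flat between the value and the bid, which fails, for example, in a second-price auction with an exponentially distributed reserve price. Our argument needs no flatness.

\subsection{Related Work}

The closest work is~\cite{Z}, and we know of no other proof of its theorem. The model and the statement come from there. So do the lower bound in Lemma~\ref{lem:count}, the comparison behind sufficiency, and the deviation that bids low and then raises to the true value. Lemma~\ref{lem:myerson} is the classical formula of Myerson~\cite{M}. We prove all of these ingredients below. What we add is the necessity argument that applies the formula to the two rounds combined, together with the examples that mark the limits of the theorem.

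Other authors study two-stage sales with different aims. Perry, Wolfstetter and Zamir~\cite{PWZ} analyze a two-stage sealed-bid auction with the same expected revenue as the English auction. Ye~\cite{Y} studies shortlisting when learning one's value is costly. Aggarwal and Hartline~\cite{AH} compose truthful auctions under the requirement that a survivor of the first cannot change who else survives. The examples in Section~\ref{sec:remarks} turn on the same issue.

\subsection{Organization}

Section~\ref{sec:model} fixes the model and recalls Myerson's formula. Section~\ref{sec:proof} states and proves the characterization. Section~\ref{sec:remarks}, which the proof does not use, shows that the two restrictions above cannot be dropped.

\section{Two-round Auctions}
\label{sec:model}

One item is offered to $n$ bidders with quasi-linear utilities. Values and bids range over $[0,\infty)$, and $n\ge\theta\ge\alpha\ge\beta\ge1$.
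\begin{itemize}
\item In round one, everybody bids, and $\alpha$ finalists are drawn from the $\theta$ highest bidders.
\item In round two, each finalist bids at least as much as before. A single-round auction is run on these bids, and exactly the $\beta$ highest have a positive probability of winning.
\end{itemize}

\subsection{The First Round}

Fix a bidder $i$ and her rivals' first bids $\boldsymbol b_{-i}$. Number the rivals so that these bids are $c_1\ge\dots\ge c_{n-1}$, put $c_n=0$, and set
\[
k=\theta-\alpha+\beta,\qquad t=c_k .
\]
Write $y(b)=y(b,\boldsymbol b_{-i})$ for the probability that she is selected when her first bid is $b$. We assume no regularity of $y$. In the \emph{discrete form} of the model, the bidder of rank $r$ is selected with a constant probability $y_r$, where $y_r=0$ for $r>\theta$ and ties are broken in any way.

As a finalist, she meets $\alpha-1$ of the rivals $1,\dots,\theta-1$. A \emph{line-up} $\boldsymbol\sigma$ is any choice of $\alpha-1$ of these rivals, with second bids at least as large as their first bids. We sort the second bids as $\sigma_1\ge\dots\ge\sigma_{\alpha-1}$ and put $\sigma_\alpha=0$.

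\subsection{Preliminaries}

Against a fixed line-up, let $x(s)$ and $p(s)$ be her winning probability and expected payment when her second bid is $s$. By the meaning of $\beta$, we have $x(s)>0$ for $s>\sigma_\beta$ and $x(s)=0$ for $s<\sigma_\beta$. As in~\cite{Z}, payments are normalized by $p(0)=0$, and the second round on its own is DSIC:
\begin{equation}\label{eq:second}
U(v):=v\,x(v)-p(v)\ \ge\ v\,x(s)-p(s)\qquad\text{for all } v,s .
\end{equation}

\begin{definition}[DSIC]\label{def:dsic}
The two-round auction is DSIC if, for every bidder $i$, every $\boldsymbol b_{-i}$ and every line-up,
\begin{equation}\label{eq:dsic}
y(b)\,\bigl(v\,x(s)-p(s)\bigr)\ \le\ y(v)\,U(v)\qquad\text{for all } v \text{ and all } b\le s .
\end{equation}
\end{definition}

This is the inequality characterized in~\cite[Section 3]{Z}. There the line-up is written $\boldsymbol s_{-j}$, and the utility is written $y(b,\boldsymbol b_{-i})\cdot u_2(s,\boldsymbol s_{-j})$.

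\begin{lemma}[Myerson's formula]\label{lem:myerson}
Suppose that real functions $a,q$ satisfy $W(v):=v\,a(v)-q(v)\ge v\,a(z)-q(z)$ for all $v,z\ge0$. Then $W(w)-W(v)=\int_v^w a(z)\,dz$ whenever $0\le v\le w$.
\end{lemma}

\begin{proof}
For $z<z'$ the hypothesis gives $(z'-z)\,a(z)\le W(z')-W(z)\le(z'-z)\,a(z')$. Thus $a$ is non-decreasing, hence Riemann integrable. Summing over any partition of $[v,w]$ places $W(w)-W(v)$ between the lower and upper sums of $a$.
\end{proof}

In particular $U(v)=\int_0^v x(z)\,dz$, so
\begin{equation}\label{eq:sign}
U(v)=0\ \text{ for } v\le\sigma_\beta,\qquad U(v)>0\ \text{ for } v>\sigma_\beta .
\end{equation}

\section{The DSIC Condition}
\label{sec:proof}

\begin{theorem}[Zhong et al.~\cite{Z}]\label{thm:main}
Consider a two-round auction whose second round is DSIC, with $\beta<\alpha$ or $n=\theta$. It is DSIC in the sense of Definition~\ref{def:dsic} if and only if, for every $i$ and $\boldsymbol b_{-i}$, there is a number $y^*$ such that
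\begin{enumerate}
\item $y(b)\le y^*$ for $b\le t$;
\item $y(b)=y^*$ for $b>t$.
\end{enumerate}
In the discrete form, these conditions are equivalent to
\begin{enumerate}
\item $y_r\le y_{\theta-\alpha+\beta}$ for $r>\theta-\alpha+\beta$;
\item $y_1=\dots=y_{\theta-\alpha+\beta}$.
\end{enumerate}
\end{theorem}

In~\cite{Z} the threshold is written as the $k$-th highest of all the bids, and $y^*$ as the selection probability at that position. The two descriptions agree, since a bid $b\ne t$ is among the $k$ highest exactly when $b>t$. A bid equal to $t$ may be ranked on either side by the tie-breaking rule, so it belongs under condition 1.

Conditions 1 and 2 together say that
\begin{equation}\tag{$*$}
\text{every } v>t \text{ maximizes } y .
\end{equation}
The threshold $t$ comes from a count.

\begin{lemma}\label{lem:count}
If $\beta<\alpha$ or $n=\theta$, the least value of $\sigma_\beta$ over all line-ups is $t$.
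\end{lemma}

\begin{proof}
Let $\beta<\alpha$. A line-up omits $\theta-\alpha$ of the rivals $1,\dots,\theta-1$, so it contains at least $\beta$ of the first $k$, and $\sigma_\beta\ge c_k$. Equality holds if it omits the first $\theta-\alpha$ and nobody raises. If $\beta=\alpha$ and $n=\theta$, both numbers are $0$.
\end{proof}

\subsection{Sufficiency}

Assume $(*)$. For any line-up and any $v,b,s$,
\[
y(b)\,\bigl(v\,x(s)-p(s)\bigr)\ \le\ y(b)\,U(v)\ \le\ y(v)\,U(v).
\]
The first step is~\eqref{eq:second}. For the second, \eqref{eq:sign} shows that either $U(v)=0$, or else $U(v)>0$ and $v>\sigma_\beta\ge t$, so that $(*)$ applies.

\subsection{Necessity}

Assume~\eqref{eq:dsic}, and fix a line-up with $\sigma_\beta=t$, so that $U>0$ on $(t,\infty)$. A bidder of value $w>t$ may open with any $z\le w$ and then raise to $w$. Hence $y(z)U(w)\le y(w)U(w)$, that is,
\begin{equation}\label{eq:down}
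y(z)\le y(w)\qquad\text{whenever } w>t \text{ and } z\le w .
\end{equation}
Taking $b=s$ in~\eqref{eq:dsic} shows that the pair $(yx,\,yp)$ satisfies the hypothesis of Lemma~\ref{lem:myerson}, as does $(x,p)$. So for $t<v<w$, using~\eqref{eq:down},
\[
y(w)U(w)-y(v)U(v)=\int_v^w y(z)x(z)\,dz\ \le\ y(w)\int_v^w x(z)\,dz=y(w)U(w)-y(w)U(v).
\]
Cancel $y(w)U(w)$ and divide by $U(v)>0$ to get $y(w)\le y(v)$. Thus no bid above $v$ is selected more often than $v$, and by~\eqref{eq:down} no bid below $v$ is either. This is $(*)$.

\paragraph{The discrete form.}
The discrete conditions say that each rank $r\le k$ maximizes $y_r$. They imply $(*)$, because a bid above $t$ has rank at most $k$. Conversely, take the rivals' bids distinct and positive. Every rank $r$ is then attained by a positive untied bid, which exceeds $t$ when $r\le k$, so $(*)$ implies the discrete conditions. Theorem~\ref{thm:main} is proved. \qed

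\section{Remarks and Future Work}
\label{sec:remarks}

\paragraph{The excluded case.}
The statement in~\cite{Z} does not exclude $\beta=\alpha$ with $n>\theta$, but it fails there. In that case $\sigma_\beta=0$ for every line-up. The proof above, with $0$ in place of $t$, shows that DSIC forces $y$ to be constant on $(0,\infty)$. Now take distinct positive first bids. Some bidder is selected with positive probability, and that probability drops to zero if she bids in $(0,c_\theta)$. So no such auction is DSIC, although a uniform draw from the top $\theta$ satisfies both discrete conditions.

\paragraph{The fixed line-up.}
Definition~\ref{def:dsic} compares two strategies against the same second-round opponents. One could instead fix every rival's two bids and average over the draw, as is done for the equilibrium analysis in~\cite[Section 4]{Z}. A first bid can then change whom the bidder meets, and the conditions of Theorem~\ref{thm:main} are neither sufficient nor necessary for truthfulness in that sense. To see this, take $n=\theta=4$, $\alpha=2$ and a second-price final round, so that $\beta=1$ and $k=3$. Break ties by bidder index.
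\begin{itemize}
\item Draw the ranks $\{1,2\}$ or $\{3,4\}$ with equal probability. Every $y_r$ equals $\frac12$, so the conditions hold. Let the rivals bid $3,2,1$ in both rounds. A bidder of value $4$ earns $\frac12(4-3)$ by bidding truthfully, but $\frac12(4-1)$ by opening with $1.5$ and raising to $4$.
\item With equal probability, take either the top two bidders or a uniformly random pair. Then $(y_1,\dots,y_4)=(\frac34,\frac34,\frac14,\frac14)$, so condition 2 fails. Yet truthful bidding is optimal in each branch. In the uniform branch, the first bid does not affect the draw. In the other branch, a selected bidder always meets rival $1$. If $v>c_1$, truthful bidding gets her selected, and if $v\le c_1$, no strategy earns more than zero.
\end{itemize}
The first example has the same marginals as the uniform draw, which is truthful. A characterization for the averaged utility must therefore involve the joint law of the draw. We leave this question for future work.

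\end{document}
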